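\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\title{On the sharpness of Lyapunov functions for the Telegrapher's equations on networks: robust decay rates for one and for several conductors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast transients of the Telegrapher's equations decay on a power network with linear coupling conditions, in the worst case over arbitrarily small errors in the line parameters. Suppose that each line has at least two nominally identical and uncoupled conductors, like the two aerial modes of a balanced three-phase line. Then, on every graph, this rate is the minimum of the nominal spectral gap and the value of an explicit convex program. For distortionless lines it is exactly the best rate certified by a weighted energy. For a single conductor we characterize the simple graphs on which the same holds for all line parameters. They include all trees and all graphs of degree at most three. With one conductor and degree four, the rate is NP-hard to approximate within some fixed error.
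\end{abstract}

\section{Introduction}

The powerflow equations describe the time-periodic state of an alternating current network, while the Telegrapher's equations also resolve its transients. Fokken and G\"ottlich \cite{FG21} connected the two models. If voltages are prescribed at generators and currents at loads, every solution approaches the periodic one in $L^2$ at a rate of at least $\min_e\min(R_e/L_e,G_e/C_e)$. Their case for the powerflow model rests on the size of this rate, and they note that the bound is pessimistic. Indeed, it ignores the graph and vanishes as soon as one line is lossless. Related estimates are found in \cite{EK18}. The usual way to improve such bounds is to use a weighted energy as Lyapunov function \cite{CBA08,BC16}. This raises two questions: what is the true rate, and does a weighted energy find it?

For general hyperbolic systems the second question has a negative answer. Stability under small changes of the travel times is governed by the Hale--Silkowski criterion \cite[Chapter 9]{HV93}, a maximization of a spectral radius over a torus. This criterion agrees with the Lyapunov criterion for at most five equations, but not in general for six \cite{CBA08}, and three lines already give six equations. In the language of robust control, these are the structured singular value and its scaling bound \cite{PD93}. The former is NP-hard to compute \cite{TO98}. The two are known to agree after a lifting to operators \cite{BFKT94}, and for complex symmetric matrices with independent uncertainties \cite{YK95}. For damped waves on metric graphs, the high frequencies are described in \cite{FL17} when the lengths are commensurate. Formulas in terms of sums over paths and a topological stability criterion are given in \cite{CMS16}.

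In this work we show that Kirchhoff's laws close the gap on networks of any size and topology, provided each line has at least two identical conductors. For distortionless lines, the decay rate that survives small parameter errors is exactly the best Lyapunov rate. For general lines it is the minimum of that number and the nominal spectral gap. The reason is geometric. Optimality of the weights produces at each load a family of currents that form a closed polygon, and every polygon can be laid out in a plane. With one conductor the polygon has to be folded onto a line. We determine the simple graphs on which this can always be arranged and prove that the general case is computationally hard.

Our duality argument follows the standard one for the structured singular value \cite{PD93}, and the use of Takagi vectors to exploit reciprocity is the idea behind \cite{YK95}. For the undamped star with three edges, the triangle inequalities appear in Colin de Verdi\`ere's description of semiclassical measures \cite[Section 6.1]{CdV15}.

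Section~\ref{sec:model} introduces the network model and states the results. Section~\ref{sec:opt} analyzes optimal weights, and Section~\ref{sec:rates} derives the decay rates from them. Section~\ref{sec:single} contains the negative results for one conductor. Examples follow in Section~\ref{sec:ex}.

\section{Decay rates of the Telegrapher's equations}\label{sec:model}

Let $\mathscr G=(\mathscr V,\mathscr E)$ be a finite graph without loops or isolated nodes. Parallel lines are allowed unless $\mathscr G$ is called simple. Every node is a generator or a load. On a line $e$ with $k$ conductors, the voltage and current $v,i\in\mathbb C^k$ satisfy
\begin{equation}\label{eq:tel}
 C_e\partial_tv+\partial_xi+G_ev=0,\qquad L_e\partial_ti+\partial_xv+R_ei=0,\qquad 0<x<\ell_e .
\end{equation}
A transient is the difference of two solutions with the same generator voltages and load currents. It obeys the homogeneous coupling conditions of \cite{FG21}: the voltage is continuous at each node and zero at generators, and the currents leaving a load sum to zero. A generator decouples its lines, so we replace it by one generator per line. We write $j$ for the imaginary unit.

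In the \emph{nominal} network the coefficients are numbers $L_e,C_e>0$ and $R_e,G_e\ge0$. An \emph{$\varepsilon$-perturbation} replaces each of them by a constant real symmetric $k\times k$ matrix within distance $\varepsilon$ of that multiple of the identity. For small $\varepsilon$ the spatial operator has compact resolvent and is a bounded perturbation of an operator that is skew-adjoint for the physical energy. In particular the problem is well-posed in $L^2$.

The \emph{decay rate} of a network is the supremum of all $\sigma$ for which its semigroup has norm $O(e^{-\sigma t})$. By the Gearhart--Pr\"uss theorem \cite{Pr84}, it is at least $\sigma$ if the resolvent exists and is bounded on $\Re\lambda\ge-\sigma$. We define the \emph{robust decay rate} and the \emph{nominal spectral gap} by
\begin{align*}
 \sigma^{(k)}&=\lim_{\varepsilon\downarrow0}\ \inf\{\text{decay rates of $\varepsilon$-perturbations}\},\\
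 \sigma_0&=\inf\{-\Re\lambda:\lambda\text{ is an eigenvalue of the nominal network}\}.
\end{align*}
The number $\sigma_0$ does not depend on $k$, and $\sigma^{(k)}\le\sigma_0$.

The case $k=1$ is the model of \cite{FG21}. The case $k=2$ arises from balanced three-phase lines. Their coefficient matrices are invariant under permutations of the phases, so they act as scalars on the plane of vectors with zero sum. This plane of aerial modes carries the balanced powerflow. The remaining zero-sequence component is not part of our model.

\subsection{Weighted energies}

For a nominal line put
\[
 y_e=\sqrt{C_e/L_e},\quad \tau_e=\ell_e\sqrt{L_eC_e},\quad
 a_e=\frac12\Big(\frac{R_e}{L_e}+\frac{G_e}{C_e}\Big),\quad
 b_e=\frac12\Big(\frac{R_e}{L_e}-\frac{G_e}{C_e}\Big).
\]
The line is \emph{distortionless} if $b_e=0$. With $s=x\sqrt{L_eC_e}$ and $\xi^\pm=\frac12(\sqrt{y_e}\,v\pm i/\sqrt{y_e})$, equation \eqref{eq:tel} becomes
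\begin{equation}\label{eq:char}
 \partial_t\xi^\pm\pm\partial_s\xi^\pm+a_e\xi^\pm=b_e\xi^\mp,\qquad 0<s<\tau_e .
\end{equation}
Let $\mathscr H$ be the set of line ends. The two ends of $e$ are always denoted by $h,\bar h$, and $y_h=y_e$. Let $u_h$ be the wave arriving at the node through $h$ and $w_h$ the departing one. Thus $(u_h,w_h)$ is $(\xi^-,\xi^+)$ at $s=0$ and $(\xi^+,\xi^-)$ at $s=\tau_e$. The voltage at $h$ is $(u_h+w_h)/\sqrt{y_h}$ and the current into the line is $\sqrt{y_h}(w_h-u_h)$. Hence the coupling conditions read $w=Su$, where $S$ has one block per node $\nu$:
\[
 S_\nu=-1\ \text{ at a generator},\qquad
 S_\nu=2qq^T-I,\quad q_h=\Big(y_h\Big/\sum_{g\text{ at }\nu}y_g\Big)^{1/2}\ \text{ at a load}.
\]
The matrix $S$ is real, symmetric and orthogonal. Such matrices act on $(\mathbb C^k)^{\mathscr H}$ conductor by conductor.

A \emph{weighted energy} is a function
\[
 \mathcal V(\xi)=\sum_e\int_0^{\tau_e}p_e^+|\xi^+|^2+p_e^-|\xi^-|^2\,ds
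\]
with positive $C^1$ weights. Let $P^{\rm in}$ and $P^{\rm out}$ be the diagonal matrices of the boundary weights belonging to $u$ and $w$. We say that $\mathcal V$ \emph{certifies} $\sigma$ if
\begin{equation}\label{eq:cert}
 \pm(p_e^\pm)'\le2(a_e-\sigma)p_e^\pm,\qquad SP^{\rm out}S\le P^{\rm in}.
\end{equation}
These are the usual conditions \cite{BC16} under which integration by parts gives $\dot{\mathcal V}\le-2\sigma\mathcal V$ on distortionless lines. For any nominal network, the \emph{Lyapunov rate} $\sigma_L$ is the supremum of all $\sigma$ for which \eqref{eq:cert} can be satisfied. If some $b_e\ne0$, then $\mathcal V$ need not decrease, but we will see that it still controls the high frequencies.

\subsection{Main results}

\begin{thm}\label{thm:multi}
Let $k\ge2$. For every graph and all nominal parameters,
\[
 \sigma^{(k)}=\min(\sigma_0,\sigma_L).
\]
For each $\sigma<\sigma_L$ only finitely many nominal eigenvalues satisfy $\Re\lambda\ge-\sigma$. If all lines are distortionless, then $\sigma^{(k)}=\sigma_L$, and a weighted energy certifies this rate.
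\end{thm}

We call a load $\nu$ \emph{critical} if it has at least four lines and at least three of them lead into the same connected component of the graph obtained by deleting $\nu$ and all generators. Trees, cactus graphs and graphs of degree at most three have no critical load.

\begin{thm}\label{thm:single}
\begin{enumerate}
\item[(a)] If there is no critical load, Theorem~\ref{thm:multi} also holds for $k=1$. If moreover the lines are distortionless and the $\tau_e$ are rationally independent, then the nominal network itself has decay rate $\sigma_L$.
\item[(b)] Every simple graph with a critical load can be equipped with distortionless lines such that $\sigma^{(1)}>\sigma_L$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:hard}
There are $\delta_0>0$ and a finite list of distortionless line types with the following property. For networks built from these types, with at most four lines per node and $\sigma_L=1$, it is NP-hard to distinguish $\sigma^{(1)}=1$ from $\sigma^{(1)}\ge1+\delta_0$.
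\end{thm}

\section{Optimal Lyapunov functions}\label{sec:opt}

We first reduce the choice of weights to one number per line. A \emph{splitting for $\sigma$} is a vector $\psi\in\mathbb R^{\mathscr H}$ with
\[
 \psi_h+\psi_{\bar h}=(a_e-\sigma)\tau_e\quad\text{for all }e .
\]
Put $\Psi=\diag\psi$ and $M=M(\psi)=e^{-\Psi}Se^{-\Psi}$. We call $\psi$ \emph{passive} if $\|M\|\le1$ in the spectral norm. Increasing entries of $\psi$ preserves passivity.

\begin{prop}\label{prop:convex}
A rate $\sigma$ can be certified if and only if it has a passive splitting. The passive vectors form a convex set, and $\sigma_L$ is finite and has a passive splitting.
\end{prop}

\begin{proof}
Given a passive splitting, let $h$ be the end at $s=0$ and take
\begin{equation}\label{eq:weights}
 p_e^\pm(s)=\exp\big(\pm2((a_e-\sigma)s-\psi_h)\big).
\end{equation}
Then $P^{\rm in}=e^{2\Psi}$ and $P^{\rm out}=e^{-2\Psi}$, so \eqref{eq:cert} holds. Conversely, assume \eqref{eq:cert} and define $e^{4\Psi}=P^{\rm in}(P^{\rm out})^{-1}$. The symmetric matrix $M$ is similar to the contraction $(P^{\rm out})^{1/2}S(P^{\rm in})^{-1/2}$, so $\|M\|\le1$. Integrating the first condition in \eqref{eq:cert} gives $\psi_h+\psi_{\bar h}\le(a_e-\sigma)\tau_e$, and we increase $\psi$ to reach equality.

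The matrix $M(\frac{\psi+\psi'}2)^2$ is similar to $M(\psi)M(\psi')$. Hence the closed set of passive vectors contains midpoints and is convex.

Constant weights certify $\min_ea_e$. Passivity implies $|\det M|\le1$, that is, $\sum_h\psi_h\ge0$, which bounds $\sigma$ from above. Now take passive splittings with $\sigma\to\sigma_L$. Whenever $S_{hg}\ne0$ we have $\psi_h+\psi_g\ge\log|S_{hg}|$. Since $\sum_{h,g}S_{hg}^2(\psi_h+\psi_g)=2\sum_h\psi_h$ is bounded, all these sums $\psi_h+\psi_g$ are bounded. The constraints involve only them and the sums $\psi_h+\psi_{\bar h}$. Along a subsequence all of these converge. Their limits come from some $\psi$, because the range of a linear map in finite dimensions is closed.
\end{proof}

\subsection{Coupling conditions}

Passivity is a condition on each block $M_\nu$. At a generator it means $\psi_h\ge0$. The next lemma makes it explicit at loads, so that $\sigma_L$ is the value of an explicit convex program. We denote by $E_\nu^\pm$ the real eigenspace of $M_\nu$ for $\pm1$.

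\begin{lemma}\label{lem:node}
At a load $\nu$ we have $\|M_\nu\|\le1$ if and only if $\sum y_h\tanh\psi_h\ge0$ and one of the following holds, all sums being over the ends at $\nu$:
\begin{enumerate}
\item[(i)] All $\psi_h\ge0$.
\item[(ii)] One $\psi_h$ is negative, all others are positive, and $\sum y_h\coth\psi_h\le0$.
\end{enumerate}
The space $E_\nu^+$ is spanned by $(\sqrt{y_h}/\cosh\psi_h)_h$ if $\sum y_h\tanh\psi_h=0$ and is zero otherwise. In case (ii), $E_\nu^-$ is spanned by $(\sqrt{y_h}/\sinh\psi_h)_h$ if $\sum y_h\coth\psi_h=0$ and is zero otherwise. In case (i),
\[
 E_\nu^-=\Big\{x:\ \sum\sqrt{y_h}\,x_h=0,\ \ x_h=0\text{ whenever }\psi_h>0\Big\}.
\]
\end{lemma}

\begin{proof}
We have $e^\Psi(I-M_\nu)e^\Psi=e^{2\Psi}+I-2qq^T$. This is positive semidefinite if and only if
\[
 1\ge\sum\frac{2q_h^2}{e^{2\psi_h}+1}=1-\sum q_h^2\tanh\psi_h .
\]
It is singular exactly in the case of equality, with kernel spanned by $(e^{2\Psi}+I)^{-1}q$.

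Next, $e^\Psi(I+M_\nu)e^\Psi=D+2qq^T$ with $D=e^{2\Psi}-I$. If $D\ge0$, this is positive semidefinite with kernel $\ker D\cap q^\perp$. If $D$ has a negative entry and a second nonpositive one, the form is negative on a vector in $q^\perp$ supported on these two ends. In the remaining case the form is positive definite on a hyperplane. So it is semidefinite if and only if its determinant
\[
 \det D\,(1+2q^TD^{-1}q)=\det D\sum q_h^2\coth\psi_h
\]
is nonnegative. Here $\det D<0$, and a nontrivial kernel is spanned by $D^{-1}q$. Multiplying the kernels by $e^\Psi$ gives $E_\nu^\pm$.
\end{proof}

\subsection{Modes}

A \emph{$k$-mode} of a splitting is a nonzero $x\in(\mathbb C^k)^{\mathscr H}$ with
\[
 Mx=\bar x,\qquad |x_h|=|x_{\bar h}|\quad\text{for all }h .
\]
The first condition says that $\Re x\in E_\nu^+$ and $\Im x\in E_\nu^-$ at every node and for every conductor. A mode will give a wave that loses no weighted energy at the nodes. The following is the central step of the paper.

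\begin{prop}\label{prop:modes}
Every passive splitting for $\sigma_L$ has a $2$-mode. If there is no critical load, it has a $1$-mode.
\end{prop}

The proof uses an optimality condition. Let $\mathcal K_\nu$ be the cone of finite sums of entrywise squares $x^2$ with $x\in E_\nu^+\cup E_\nu^-$.

\begin{lemma}\label{lem:dual}
For a passive splitting for $\sigma_L$ there is a nonzero $m\in\mathbb R^{\mathscr H}$ with $m_h=m_{\bar h}$ whose restriction to each node $\nu$ lies in $\mathcal K_\nu$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex hull of the squares $x^2$ of real unit vectors with $Mx=\pm x$. It is compact. If the claim fails, $\mathcal C$ misses the subspace $\{m_h=m_{\bar h}\}$. By separation there is a vector $d$ with $d_h+d_{\bar h}=0$ and $\sum d_hx_h^2>0$ for all these $x$. (If $\mathcal C$ is empty, take $d=0$.) So $\diag d$ is positive definite on the kernels of the semidefinite matrices $I\pm M$. Therefore $e^{2t\diag d}\pm M>0$ for small $t>0$, which means $\|M(\psi+td)\|<1$. Now $\psi+td$ is a splitting for $\sigma_L$ whose entries can all be lowered without losing passivity. This contradicts the maximality of $\sigma_L$.
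\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
Take $m$ from Lemma~\ref{lem:dual}. It suffices to solve $M_\nu x=\bar x$, $|x_h|^2=m_h$ at each node separately. Since $\dim E_\nu^+\le1$, we can write
\[
 m=x_+^2+\sum_{n=1}^Nx_n^2\quad\text{at }\nu,\qquad x_+\in E_\nu^+,\quad x_n\in E_\nu^- .
\]
If $\dim E_\nu^-\le1$ we may take $N=1$, and $x_++jx_1$ is a scalar solution. Otherwise $\nu$ is a load with at least three lines in case (i) of Lemma~\ref{lem:node}. The vectors $\sqrt{y_h}\,(x_{n,h})_n\in\mathbb R^N$ then sum to zero, so their lengths $J_h$ satisfy
\begin{equation}\label{eq:polygon}
 2\max_hJ_h\le\sum_hJ_h .
\end{equation}

\emph{Two conductors.} By \eqref{eq:polygon} there are $r_h\in\mathbb R^2$ with $|r_h|=J_h$ and $\sum r_h=0$. Indeed, omit a longest side. The sum of the others has length at least $\max J_h$ when they are aligned, and at most $\max J_h$ for suitable signs. By continuity it has length exactly $\max J_h$ in some planar position. Now $x_h=(x_{+,h},0)+jr_h/\sqrt{y_h}$ is a solution.

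\emph{One conductor, three lines.} Here $\psi=0$ at $\nu$, so $E_\nu^+=\mathbb Rq$ and $E_\nu^-=q^\perp$. Put $J_h(t)=(y_hm_h-ty_h^2)^{1/2}$. These numbers satisfy \eqref{eq:polygon} for some $t\ge0$. Increase $t$ until one of the three vanishes. At that point the reverse inequality holds. So for some $t$ one of them is the sum of the other two, and $x_h=\sqrt{ty_h}\pm jJ_h(t)/\sqrt{y_h}$ is a solution for suitable signs.

\emph{One conductor, at least four lines.} Here we may change $m$. A \emph{branch} consists of the lines in one component of $\mathscr G-\nu$ and the lines joining that component to $\nu$. As $\nu$ is not critical, a branch has at most two ends at $\nu$. By Lemma~\ref{lem:node}, $m_h>0$ implies $\psi_h=0$ at $\nu$.

Suppose first that the ends at $\nu$ with $m_h>0$ all lie in one branch. Then $x_+=0$, because nonzero vectors in $E_\nu^+$ have full support. By \eqref{eq:polygon}, either all $J_h$ vanish or exactly two are nonzero and equal. So $x_h=\pm j\sqrt{m_h}$ is a solution.

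Otherwise choose two branches that have such ends. Multiply $m$ on them by positive constants so that they contribute equally to $\sum_{h\text{ at }\nu}\sqrt{y_hm_h}$, and put $m=0$ elsewhere. Then $x_h=j\sqrt{m_h}$ on the first branch and $x_h=-j\sqrt{m_h}$ on the second is a solution at $\nu$. The new $m$ is nonzero, and at every other node it is a nonnegative multiple of the old one. Thus the conclusion of Lemma~\ref{lem:dual} and solvability at the other nodes are preserved, and we can treat the nodes one after another.
\end{proof}

\section{From Lyapunov functions to decay rates}\label{sec:rates}

We begin with the lower bound, which holds for every $k$.

\begin{prop}\label{prop:lower}
We have $\sigma^{(k)}\ge\min(\sigma_0,\sigma_L)$. For $\sigma<\sigma_L$ only finitely many nominal eigenvalues satisfy $\Re\lambda\ge-\sigma$.
\end{prop}

\begin{proof}
Fix $\sigma<\sigma'<\sigma_L$. Adding $(\sigma_L-\sigma')\tau_e/2$ to the entries of a passive splitting for $\sigma_L$ gives a splitting for $\sigma'$ with $\|M\|<1$. We use its weights \eqref{eq:weights}. All constants below are independent of $\lambda$ and of the small perturbation.

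In the nominal variables, an $\varepsilon$-perturbation has the coupling $w=Su$ and the equations
\[
 N\partial_t\xi+\Sigma\partial_s\xi+F\xi=0,\qquad \Sigma=\diag(I,-I),\qquad
 F=\begin{pmatrix}a_e&-b_e\\-b_e&a_e\end{pmatrix}+O(\varepsilon),
\]
where $N=I+O(\varepsilon)$ is real symmetric. So the perturbed and nominal operators $\mathcal A'$ and $\mathcal A$ have the same domain, and
\begin{equation}\label{eq:low}
 \|N(\lambda-\mathcal A')-(\lambda-\mathcal A)\|=O(\varepsilon(1+|\lambda|)).
\end{equation}
The positive and negative spectral subspaces of $N^{-1/2}\Sigma N^{-1/2}$ are $O(\varepsilon)$-close to those of $\Sigma$. Hence an orthogonal $W=I+O(\varepsilon)$ brings this matrix into the form $\diag(\Lambda^+,-\Lambda^-)$ with symmetric $\Lambda^\pm=I+O(\varepsilon)$. For $\eta=W^TN^{1/2}\xi$, the equation $(\lambda-\mathcal A')\xi=f$ becomes
\begin{equation}\label{eq:res}
 (\lambda+a_e)\eta^\pm\pm\Lambda^\pm\partial_s\eta^\pm=b_e\eta^\mp+O(\varepsilon|\eta|+|f|),\qquad w=(S+O(\varepsilon))u,
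\end{equation}
where $u,w$ now denote the traces of $\eta$.

Let $\Re\lambda\ge-\sigma$. Multiply \eqref{eq:res} by $p^\pm\overline{\eta^\pm}$, take real parts and integrate. On the left, the interior terms give $(\Re\lambda+\sigma'+O(\varepsilon))\mathcal V(\eta)$. The boundary terms are at least $\frac12(1-\|M\|^2)|e^\Psi u|^2-O(\varepsilon)|u|^2$. With $\mathcal N=\|\eta\|^2+|u|^2$, we obtain for small $\varepsilon$ and some $c>0$
\begin{equation}\label{eq:mult}
 c\,\mathcal N+(\Re\lambda+\sigma)\mathcal V(\eta)\le|\mathcal I|+O(\|f\|^2),\qquad
 \mathcal I=\sum_eb_e\int(p^++p^-)\langle\eta^+,\eta^-\rangle\,ds .
\end{equation}
If $\Re\lambda$ is large, $\mathcal I$ is absorbed on the left. If $\Re\lambda$ is bounded and $\omega=\Im\lambda$, then \eqref{eq:res} gives
\[
 \partial_s\langle\eta^+,\eta^-\rangle=-2j\omega\langle\eta^+,\eta^-\rangle+O\big((1+\varepsilon|\omega|)|\eta|^2+|f||\eta|\big).
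\]
An integration by parts yields $|\mathcal I|=O(\varepsilon+|\omega|^{-1})(\mathcal N+\|f\|^2)$, which is absorbed in \eqref{eq:mult} for large $|\omega|$. So there is $\Omega$ such that $\|\xi\|=O(\|f\|)$ for $\Re\lambda\ge-\sigma$, $|\lambda|\ge\Omega$ and all small $\varepsilon$. The spectrum consists of isolated eigenvalues, so the resolvent exists and is bounded there. Taking $\varepsilon=0$ proves the second claim.

If also $\sigma<\sigma_0$, the nominal resolvent is bounded on the compact set $\Re\lambda\ge-\sigma$, $|\lambda|\le\Omega$. By \eqref{eq:low} so is the perturbed one for small $\varepsilon$. The Gearhart--Pr\"uss theorem gives $\sigma^{(k)}\ge\sigma$.
\end{proof}

For the upper bound we turn a mode into an eigenfunction of high frequency. Given symmetric unitary $k\times k$ matrices $U=(U_e)$, define
\[
 (Z_U(\mu)w)_h=e^{-(\mu+a_e)\tau_e}U_ew_{\bar h},\qquad D_U(\mu)=\det(I-SZ_U(\mu)).
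\]

\begin{prop}\label{prop:upper}
\begin{enumerate}
\item[(a)] If a splitting for $\sigma$ has a $k$-mode, then $D_U(-\sigma)=0$ for some $U$.
\item[(b)] If $D_U(-\sigma)=0$, then $\sigma^{(k)}\le\sigma$. If in addition $k=1$ and the $\tau_e$ are rationally independent, then $\sigma_0\le\sigma$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $|x_h|=|x_{\bar h}|$, the vectors $f=x_h+x_{\bar h}$ and $g=j(x_h-x_{\bar h})$ have a real inner product. So $W^*f$ and $W^*g$ are real for some unitary $W$. The symmetric unitary matrix $U_e=WW^T$ satisfies $U_e\bar f=f$ and $U_e\bar g=g$. Equivalently, $U_e\overline{x_h}=x_{\bar h}$ and $U_e\overline{x_{\bar h}}=x_h$. For $w=e^\Psi\bar x$ we get $Z_U(-\sigma)w=e^{-\Psi}x$ and $Se^{-\Psi}x=e^\Psi Mx=w$.

(b) The real and imaginary parts of $U_e$ are commuting real symmetric matrices, so $U_e$ has a real orthonormal eigenbasis. Hence for every $\omega>0$ there is a real symmetric $H_e$ with $\|H_e\|\le\pi/\tau_e$ and $\exp(-j\tau_e(\omega+H_e))=U_e$. Multiply all four coefficients of $e$ by $\Theta_e=I+H_e/\omega$. This is an $O(1/\omega)$-perturbation. Its solutions with time dependence $e^{\lambda t}$ satisfy
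\[
 \partial_s\xi=-(\Gamma\otimes\Theta_e)\xi,\qquad
 \Gamma=\begin{pmatrix}\lambda+a_e&-b_e\\b_e&-\lambda-a_e\end{pmatrix}.
\]
Let $\lambda=j\omega+\mu$ with $\mu$ in a bounded set and $\omega\to\infty$. The eigenvalues of $\Gamma$ are $\pm(\lambda+a_e+O(1/\omega))$, and its eigenvectors tend to the standard basis. So the transfer matrix of the line converges uniformly to
\[
 \diag\big(e^{-(\mu+a_e)\tau_e}U_e,\ e^{(\mu+a_e)\tau_e}U_e^{-1}\big).
\]
The line equations thus amount to $u=Z^\omega(\mu)w$ with holomorphic $Z^\omega\to Z_U$, and the zeros of $\det(I-SZ^\omega(\mu))$ give eigenvalues. The limit $D_U$ vanishes at $-\sigma$ and tends to $1$ as $\mu\to+\infty$. By Hurwitz's theorem the perturbed networks have eigenvalues with real parts tending to $-\sigma$.

For $k=1$ and independent $\tau_e$, Kronecker's theorem gives a sequence $\omega\to\infty$ with $e^{-j\omega\tau_e}\to U_e$ for all $e$. The same argument then works with $\Theta_e=1$.
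\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:multi} and \ref{thm:single}(a)]
By Propositions~\ref{prop:convex} and \ref{prop:modes}, some splitting for $\sigma_L$ has a $k$-mode. (For $k>2$ append zeros.) Proposition~\ref{prop:upper} gives $\sigma^{(k)}\le\sigma_L$. Together with $\sigma^{(k)}\le\sigma_0$ and Proposition~\ref{prop:lower}, this proves the formula and the finiteness claim. For distortionless lines the optimal weights show that the nominal decay rate, and hence $\sigma_0$, is at least $\sigma_L$. If there is a $1$-mode and the $\tau_e$ are independent, Proposition~\ref{prop:upper}(b) gives the reverse inequality.
\end{proof}

\subsection{Transposed lines}

The perturbation above was chosen to be as harmful as possible. The same rate also appears without any such choice. A slightly asymmetric three-phase line is usually balanced by permuting the phases cyclically from section to section. On the plane of aerial modes this permutation is the rotation $Q$ by $2\pi/3$.

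Let $k=2$ and fix a division of every line into at least five sections with nominal travel times $\tau_{e,n}$. On the $n$th section multiply the four coefficients by $\Theta_{e,n}=Q^n\Theta_eQ^{-n}$, where $\Theta_e$ is real symmetric. The two travel times of that section are $\tau_{e,n}$ times the eigenvalues of $\Theta_e$.

\begin{prop}
Consider a sequence of such networks with $\Theta_e\to I$. Suppose that in each of them the travel times, two per section, are rationally independent. Then the decay rates converge to $\min(\sigma_0,\sigma_L)$.
\end{prop}

\begin{proof}
Treating the joints as loads changes neither $\sigma_0$ nor the validity of the weights, so Proposition~\ref{prop:lower} gives the lower bound. By \eqref{eq:low} the resolvents converge in norm. Hence each nominal eigenvalue persists, and the upper limit of the rates is at most $\sigma_0$.

The unitary matrices $U_{e,n}$ commuting with $\Theta_{e,n}$ are symmetric, since its eigenvalues are distinct. They include all scalar phases and act on $\mathbb{CP}^1\cong\mathbb S^2$ as all rotations about one axis. Consecutive axes meet at the angle $\pi/3$. A point at angle $\theta\le\pi/2$ from one axis can be rotated about it to the angle $\min(\theta+\pi/3,\pi/2)$ from the next. So the first two sections can carry any point to the equator of the third axis, and the same holds for the sections after the third, read backwards. Therefore the products $U_e$ of the $U_{e,n}$ can map any vector to any other of the same length.

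Take a $2$-mode $x$ for $\sigma_L$ and arrange $U_e\overline{x_h}=x_{\bar h}$. The product in reverse order is $U_e^T$, and $U_e^T\overline{x_{\bar h}}=x_h$. For a fixed network, Kronecker's theorem gives frequencies along which the characteristic determinant converges as in Proposition~\ref{prop:upper}. In the limit each section transmits $\exp(-(\mu+a_e)\tau_{e,n}\Theta_{e,n})U_{e,n}$ in both directions. Now let $\Theta_e\to I$ along any subsequence on which the $U_{e,n}$ converge. These determinants converge to one that is not identically zero and, as in Proposition~\ref{prop:upper}(a), vanishes at $-\sigma_L$. Two applications of Hurwitz's theorem bound the upper limit of the rates by $\sigma_L$.
\end{proof}

\section{Obstructions for a single conductor}\label{sec:single}

In this section all nominal lines are distortionless with $\tau_e=1$. Any $y_e,a_e>0$ are realized by $\ell_e=1$, $C_e=1/L_e=y_e$, $R_e=a_eL_e$ and $G_e=a_eC_e$. With $\spr$ denoting the spectral radius, put
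\[
 \varrho_k=\max_U\spr(SZ_U(0)),
\]
where $U$ runs over all families of symmetric unitary $k\times k$ matrices. This number is continuous in $S$ and the $e^{-a_e}$, also where some of the latter vanish. Let $\Pi_U$ be the unitary matrix $(\Pi_Uw)_h=U_ew_{\bar h}$. For any splitting for $\sigma$,
\begin{equation}\label{eq:similar}
 SZ_U(0)\ \text{ is similar to }\ e^{-\sigma}M\Pi_U .
\end{equation}
In particular $\sigma_L\le-\log\varrho_2$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] $\sigma^{(1)}=-\log\varrho_1$.
\item[(b)] Let $\psi$ be a passive splitting for $\sigma=1$ and let $\varrho_1=e^{-1-\delta}$. Then $\delta\ge0$, and there is a unit vector $x\in\mathbb C^{\mathscr H}$ with $|x_h|=|x_{\bar h}|$ and $|Mx-\bar x|\le2\sqrt\delta$. This part holds for any real symmetric $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying a maximizing $U$ by a common phase, we may assume that $\varrho_1$ is an eigenvalue of $SZ_U(0)$.

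(a) Proposition~\ref{prop:upper}(b) gives $\sigma^{(1)}\le-\log\varrho_1$. Conversely, let $\sigma<-\log\varrho_1$. The spectral radius of a holomorphic matrix function is subharmonic \cite{Ve68}, so $\spr(SZ_U(0))\le\varrho_1$ also when $|U_e|\le1$. Write an $\varepsilon$-perturbation in its own characteristic variables, with parameters $S',a_e',b_e',\tau_e'$, and omit the terms with $b_e'=O(\varepsilon)$ at first. Integrating the resolvent equation along the lines gives
\[
 u_h=z_ew_{\bar h}+O(\|f\|),\qquad z_e=e^{-(\lambda+a_e')\tau_e'},\qquad \|\xi\|=O(|w|+\|f\|)
\]
for $\Re\lambda\ge-\sigma$. Here $|z_e|\le e^{\sigma-a_e}+O(\varepsilon)$. By compactness, the system for $w=S'u$ has a uniformly bounded inverse for small $\varepsilon$. So the resolvent is bounded uniformly in $\lambda$ and $\varepsilon$, and it stays bounded when the $O(\varepsilon)$ terms are restored. Hence $\sigma^{(1)}\ge\sigma$.

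(b) By \eqref{eq:similar} we have $\delta\ge0$, and there are unit vectors $w$ and $u=\Pi_Uw$ with $Mu=e^{-\delta}w$. As $M$ is a real symmetric contraction, both $|Mu-w|^2$ and $|Mw-u|^2$ are at most $2-2e^{-\delta}\le2\delta$. Since $|u+\bar w|^2+|u-\bar w|^2=4$, replacing $w$ by $jw$ if necessary ensures that $x=u+\bar w$ has $|x|\ge\sqrt2$. Then $|Mx-\bar x|\le2\sqrt{2\delta}$. Moreover $\Pi_U\bar x=x$, so $|x_h|=|x_{\bar h}|$. It remains to normalize $x$.
\end{proof}

\subsection{Critical loads}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
Let $\nu$ be critical. Among the subtrees of $\mathscr G-\nu$ that consist of loads and contain at least three neighbors of $\nu$, take one with the fewest nodes. It contains exactly three neighbors, since otherwise a leaf could be removed, and all its leaves are neighbors. Together with the three lines to $\nu$ it forms a subgraph $\mathscr T$ of three internally disjoint paths from a load $\nu_1$ to $\nu$. As $\mathscr G$ is simple, one path, say the third, has an inner node $\nu_2$. A fourth line $e_4$ at $\nu$ ends outside $\mathscr T$.

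Give the lines of the third path between $\nu_2$ and $\nu$ the admittance $y=\sqrt7$. Give the other lines of $\mathscr T$ and $e_4$ the admittance $1$. On the ends of $\mathscr T$ define
\[
 \coth\psi=(\sqrt2,\sqrt2,-\sqrt8)\ \text{ at }\nu_1,\qquad
 \coth\psi=(-\sqrt8,\sqrt{8/7})\ \text{ at }\nu_2,
\]
where the first end at $\nu_2$ points towards $\nu_1$, and put $\psi=0$ elsewhere. On $\mathscr T$ let $a_e=1+\psi_h+\psi_{\bar h}$, which is positive because all $\psi_h>-1/2$. All lines outside $\mathscr T$ get $a_e=1/t$, and those other than $e_4$ get $y_e=t$.

As $t\downarrow0$, the number $\varrho_k$ converges to the corresponding number $\varrho_k^{\mathscr T}$ for the lines of $\mathscr T$ and the limiting principal submatrix of $S$. Away from $\nu$ its blocks are the load matrices of $\mathscr T$. At $\nu$ the block is $2qq^T-I$ with $q$ proportional to $(\sqrt{y_h})$ and $0<|q|<1$, because of $e_4$. Thus $E_\nu^+=0$ and $E_\nu^-=q^\perp$.

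By Lemma~\ref{lem:node}, $\psi$ is a passive splitting for $\sigma=1$ of this limit system, and $E^+=0$ at $\nu_1$ and $\nu_2$. If $Mx=\bar x$, the numbers $J_h=\sqrt{y_h}|x_h|$ are proportional to $(1,1,\sqrt7)$ at $\nu_1$ and to $(\sqrt7,1)$ at $\nu_2$. At every other inner node they are equal. So the three $J_h$ of a mode are equal and nonzero at $\nu$. Three real numbers of equal nonzero modulus cannot sum to zero, but three planar vectors can. Hence there is a $2$-mode and no $1$-mode.

The computation in Proposition~\ref{prop:upper}(a) and Lemma~\ref{lem:rho}(b) now give $\varrho_1^{\mathscr T}<e^{-1}\le\varrho_2^{\mathscr T}$. For small $t$ we conclude $\sigma^{(1)}=-\log\varrho_1>-\log\varrho_2\ge\sigma_L$.
\end{proof}

\subsection{Computational hardness}

We use two known facts. First, there is $\gamma>0$ such that the following problem is NP-hard \cite[Section 2.1]{Fe98}: given a 3CNF formula in which each variable occurs five times, distinguish whether it is satisfiable or every assignment violates at least a fraction $\gamma$ of the clauses. Second, for each $n$ one can construct in polynomial time an $8$-regular multigraph on $n^2$ vertices whose spectral gap is bounded below independently of $n$ \cite[Section 8]{HLW06}. Tying copies of a variable together along such an expander is an idea of \cite{PY91}.

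\begin{proof}[Proof of Theorem~\ref{thm:hard}]
All implied constants in this proof are universal. We consider nonnegative unknowns and \emph{relations} $[c_1z_1,c_2z_2,c_3z_3]$ with $c_n\in\{1,2,3\}$. The \emph{defect} of a relation is $\min|c_1z_1\pm c_2z_2\pm c_3z_3|$. Relations with two terms are defined in the same way. Let $\Delta(z)$ be the Euclidean norm of the vector of all defects.

\emph{Step 1: from a formula to relations.} Let the formula have $N$ variables and clauses in total. Assign them to distinct vertices of an expander with at most $4N$ vertices. Take an unknown $r_p$ for each vertex and the relation $[r_p,r_{p'}]$ for each edge. For a variable $p$ take unknowns $t_p,t_p'$ for its two literals and the relations
\[
 [2t_p,r_p,r_p],\qquad[2t_p',r_p,r_p],\qquad[t_p,t_p',r_p].
\]
For a clause $p$ whose literals have the unknowns $\alpha_1,\alpha_2,\alpha_3$ take new unknowns $f_p,g_p$ and the relations
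\[
 [\alpha_1,\alpha_2,f_p],\qquad[f_p,\alpha_3,g_p],\qquad[2g_p,3r_p,r_p].
\]
A satisfying assignment gives a nonzero $z$ with $\Delta(z)=0$. Namely, take $r_p=1$, the truth values for the literals, $f_p=\alpha_1+\alpha_2$, and $g_p=f_p\pm\alpha_3\in\{1,2\}$.

If every assignment violates a fraction $\gamma$ of the clauses, we claim that
\begin{equation}\label{eq:sound}
 |z|=O(\Delta(z))\quad\text{for all }z\ge0 .
\end{equation}
Each unknown occurs boundedly often, so $\Delta$ is Lipschitz with a universal constant. Replace all $r_p$ by their mean $r$. By the spectral gap this moves $z$ by $O(\Delta(z))$. Then round each literal unknown to the nearest point of $\{0,r\}$ and each $g_p$ to the nearest point of $\{r,2r\}$. Each rounding error is half a defect. So the total displacement and the new defects have norm $O(\Delta(z))$.

Suppose $r>0$ and call $p$ true if $t_p=r$. If a violated clause contains a variable with $t_p=t_p'$, then $[t_p,t_p',r]$ has defect $r$. Otherwise the clause has $\alpha_1=\alpha_2=\alpha_3=0$, and its first two defects add up to at least $g_p\ge r$. Since each variable occurs five times, we get $Nr^2=O(\Delta(z)^2)$, which is trivial if $r=0$. After rounding, every unknown is at most $2r$, except that $f_p$ may exceed $2r$ by the defect of $[\alpha_1,\alpha_2,f_p]$. This proves \eqref{eq:sound}.

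Finally, replace each unknown by one copy per occurrence, and join the copies in a cycle of relations $[z',z'']$. The cycles have bounded length, so both conclusions persist. Now every unknown occurs exactly three times.

\emph{Step 2: from relations to a network.} Take one load for each unknown and one for each relation, and join them by one line per occurrence. Connect each load to its own generator by one further line. Let all $y_e=1$ and define $\psi$ as follows:
\begin{itemize}
\item At an unknown occurring with coefficients $c_1,c_2,c_3$, let $\sinh\psi_n=1/c_n$ on these three lines and $\coth\psi_0=-\sum_{n=1}^3\coth\psi_n$ on the line to the generator.
\item At a relation, let $\psi=1$ on the line to the generator and $\psi=0$ on the others.
\item At a generator, let $\psi=0$.
\end{itemize}
Put $a_e=1+\psi_h+\psi_{\bar h}>0$. Only finitely many types of lines and nodes occur, and no node has more than four lines. By Lemma~\ref{lem:node}, $\psi$ is a passive splitting for $\sigma=1$ and all $E_\nu^+$ vanish. At an unknown, $E_\nu^-$ is spanned by $(1/\sinh\psi_0,c_1,c_2,c_3)$. At a relation it consists of the vectors with sum zero that vanish on the line to the generator.

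If all unknowns equal $1$, the terms of each relation satisfy \eqref{eq:polygon}. This gives a $2$-mode, so $1\le\sigma_L=\sigma^{(2)}\le1$. If the formula is satisfiable, a nonzero $z$ with $\Delta(z)=0$ gives a $1$-mode, so $\sigma^{(1)}=1$.

Now assume \eqref{eq:sound}, write $\sigma^{(1)}=1+\delta$, and take $x$ from Lemma~\ref{lem:rho}. As there are finitely many node types, there is $x'$ with $Mx'=\overline{x'}$ and $|x-x'|=O(\sqrt\delta)$. Define the value $z_\nu$ of each unknown by $|x'_n|=c_nz_\nu$ at its load $\nu$. The differences $|x'_h|-|x'_{\bar h}|$ have Euclidean norm $O(\sqrt\delta)$. Hence $\Delta(z)=O(\sqrt\delta)$, and $|z|=O(\sqrt\delta)$ by \eqref{eq:sound}. Every line has an end at an unknown or an end where $x'$ vanishes. Therefore $1=|x|=O(|z|+\sqrt\delta)=O(\sqrt\delta)$, so $\delta$ is bounded below by a universal $\delta_0>0$.
\end{proof}

\section{Examples}\label{sec:ex}

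The first example is a $d$-regular network of loads with $d\ge3$, distortionless lines, equal admittances and $\tau_e=1$. Suppose that the lines of a perfect matching are lossless and all others have $a_e=a>0$. The unweighted energy then certifies no decay. Let $\sigma\in(0,a)$ solve
\[
 \tanh\frac{a-\sigma}2=(d-1)\tanh\frac\sigma2 .
\]
By Lemma~\ref{lem:node}, the splitting $\psi_h=(a_e-\sigma)/2$ is passive and $x_h=j/\sinh\psi_h$ is a $1$-mode. Hence $\sigma^{(k)}=\sigma_L=\sigma$ for all $k$, whatever the size of the network. This rate behaves like $a/d$ for small $a$ and tends to $\log(d/(d-2))$ for large $a$.

The second example is the network of Step~2 for one unknown and the single relation $[z,z,z]$. It has two loads, two generators and five lines. There is a $2$-mode but no $1$-mode, so $\sigma^{(2)}=1<\sigma^{(1)}$. Thus an arbitrarily weak coupling between two copies of a single-phase network can lower its robust decay rate by a fixed amount.

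The third example is the star with three generators from \cite[Section 5]{FG21}, whose lines are not distortionless. It has
\[
 a=(\tfrac76,\tfrac34,\tfrac{19}{18}),\qquad \tau=(2\sqrt6,2\sqrt6,6),\qquad y=(\tfrac1{\sqrt6},\tfrac1{\sqrt6},\tfrac13).
\]
It is optimal to take $\psi=0$ at the generators. By Lemma~\ref{lem:node}, $\sigma_L$ is the root of $\sum_ey_e\coth((a_e-\sigma)\tau_e)=0$ in $(\frac34,\frac{19}{18})$, which lies between $0.85$ and $0.86$. So all but finitely many eigenvalues have real part below $-0.85$, while the unweighted energy gives only the rate $1/9$.

On the other hand, consider the admittance of the central node,
\[
 \sum_e\frac{\gamma_e\coth(\gamma_e\ell_e)}{R_e+\lambda L_e},\qquad \gamma_e^2=(R_e+\lambda L_e)(G_e+\lambda C_e).
\]
It is continuous for $-0.15\le\lambda<-1/9$, is positive at $-0.15$, and tends to $-\infty$ at $-1/9$. Its zero is an eigenvalue, so $\sigma_0<0.15$. This shows that $\sigma_0$ cannot be omitted from Theorem~\ref{thm:multi} for lines with distortion.

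\section{Summary and future work}

With at least two nominally identical conductors, the robust $L^2$ decay rate of a Telegrapher network is the minimum of its spectral gap and the value of a convex program. For distortionless lines this is a converse Lyapunov theorem with the exact rate, valid on every graph. For one conductor on a simple graph, critical loads are the only obstruction, and four lines per node suffice to make the rate hard to approximate.

We do not know whether $\sigma^{(1)}$ is bounded by a universal multiple of $\sigma_L$. It would also be useful to carry the optimal weights \eqref{eq:weights} over to the second-order scheme of \cite{FG21}, including its numerical coupling conditions.

\end{document}
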